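# On the Latent Dimension of Deep Generative Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep generative models transform Gaussian latent variables by a Lipschitz map. The number of latent variables ranges from dozens to millions in practice, but the usual isoperimetric limits on these models do not depend on it. We determine how many are needed. To reproduce every 1-Lipschitz generator on $\mathbb R^p$, $p\ge2$, to Wasserstein accuracy $\epsilon$ per coordinate with a $\Lambda$-Lipschitz generator, a latent dimension of order $1+p\log(1/\epsilon)/\log\Lambda$ is necessary and sufficient, for all $\Lambda$ above an absolute constant. For fitting $N$ data points in any ambient dimension, $O(\log N)$ latent variables do as well as infinitely many, up to constant factors and an additive error $1/N$. For exact sampling, every further latent variable enlarges the set of attainable distributions, even in the plane. Distilling a diffusion sampler of arbitrary length, at a constant-factor cost in its Lipschitz constant, takes order $\log(1/\epsilon)$ noise vectors in the worst case.

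**Keywords:** generative adversarial networks, diffusion models, dimension reduction, Lipschitz transport, hypercontractivity, manifold hypothesis

## 1. Introduction

Sampling from a distribution known only through examples is a central task in machine learning. Deep generative models approach it by drawing a Gaussian latent vector $z$ and returning $f(z)\in\mathbb R^p$ for a fitted network $f$. The length of $z$ is fixed before training, and practice varies widely. Generative adversarial networks use far fewer than $p$ latent variables, normalizing flows use exactly $p$, and diffusion models draw $p$ new ones at every step.

Much of the existing theory suggests that this choice hardly matters. If $f$ may be arbitrarily steep, one latent variable approximates any target. In applications, however, the Lipschitz constant of $f$ is kept moderate, for example by spectral normalization, because it governs stability. The standard obstructions for Lipschitz generators, light tails and leakage between modes, hold equally in every latent dimension. This leaves a basic question open. At a given Lipschitz constant, how many latent variables does it take to do everything that arbitrarily many can do?

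We answer this question up to absolute constants. First, we prove a dimension reduction theorem for latent spaces: a target with $N$ atoms never calls for more than $O(\log N)$ latent variables. Second, we prove a matching lower bound, which identifies the worst-case latent dimension jointly in the output dimension, the accuracy and the Lipschitz constant. Third, we show that no finite latent dimension suffices for exact sampling. We then treat data of low intrinsic dimension and diffusion models.

These results bear on two common design rules. Matching the latent dimension to the dimension of the data can force the Lipschitz constant to grow polynomially in $1/\epsilon$, on targets that a larger latent space generates with constant one. At the other extreme, the thousands of noise vectors used by a diffusion sampler give no more expressive power, in this sense, than logarithmically many.

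### 1.1 Related work

Bailey & Telgarsky (2018) study the trade-off between latent dimension and network size, and Yang et al. (2022) show that one latent variable suffices for Wasserstein approximation. The Lipschitz constants of these constructions diverge as the error vanishes. Salmona et al. (2022) and Tam & Dunson (2025) give limitations of Lipschitz generators that are free of the latent dimension. Closest to our question, Issenhuth et al. (2023) describe near-optimal Lipschitz generators for $N$ modes when the latent dimension is at least $N-1$, leaving smaller dimensions open. Mikulincer & Shenfeld (2024) construct Lipschitz maps from an infinite-dimensional Gaussian, and Milman (2018) gives a dimension-dependent spectral obstruction to exact Lipschitz transport.

Our upper bound builds on a random substitution that Ghazi et al. (2018) use to reduce the number of variables of Gaussian polynomials. Their result preserves correlations, in a dimension at least polynomial in the inverse accuracy, and gives no Lipschitz bound. We know of no earlier reduction of the latent dimension for general generators that keeps the Lipschitz constant bounded.

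## 2. Preliminaries

### 2.1 Lipschitz generators

Write $\gamma_d$ for the standard Gaussian measure on $\mathbb R^d$, $f_\#\gamma_d$ for the law of $f(z)$ when $z\sim\gamma_d$, and $W_2$ for the quadratic Wasserstein distance. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm. The letters $C,c$ denote positive absolute constants that may change between lines.

**Definition 1 (Generator).** An $L$-Lipschitz generator with latent dimension $d$ is an $L$-Lipschitz map $f:\mathbb R^d\to\mathbb R^p$. Its law is $f_\#\gamma_d$. We allow $d=\infty$, in which case $f\in L^2(\gamma_\infty)$ and $|f(z+h)-f(z)|\le L|h|$ for all $z$ and all $h\in\ell^2$.

**Remark 1.** Networks with 1-Lipschitz layers approximate every 1-Lipschitz map uniformly on compact sets (Goujon, 2026; Murari et al., 2026). The generators in our upper bounds can therefore be taken to be finite networks, with arbitrarily small additional error.

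### 2.2 The latent dimension problem

**Definition 2 (Sufficient latent dimension).** Let $k^*(p,\epsilon,\Lambda)$ be the least $k\ge1$ with the following property. For every 1-Lipschitz generator $f$ into $\mathbb R^p$, of any latent dimension $d\le\infty$, some $\Lambda$-Lipschitz $g:\mathbb R^k\to\mathbb R^p$ satisfies $W_2(g_\#\gamma_k,f_\#\gamma_d)\le\epsilon\sqrt p$.

The factor $\sqrt p$ makes $\epsilon$ a root mean square error per coordinate. The case $p=1$ is classical. By Gaussian isoperimetry, the increasing map from $\gamma_1$ to $f_\#\gamma_d$ is 1-Lipschitz (Sudakov & Tsirelson, 1978), so one latent variable suffices.

## 3. Dimension Reduction for Deep Generative Models

We begin with finitely supported targets, such as the empirical distribution of a training set. All proofs are in the Supplementary Material.

**Theorem 1 (Latent dimension reduction).** *There is an absolute constant $\Lambda_0\ge2$ such that the following holds. Let $f$ be an $L$-Lipschitz generator into $\mathbb R^p$ with latent dimension $d\le\infty$. Let $\nu$ be a distribution supported on at most $N$ points of $\mathbb R^p$, where $N\ge2$. Suppose that either*

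*(a) $\Lambda\ge\Lambda_0$ and $k\ge C(1+\log N/\log\Lambda)$, or*

*(b) $\Lambda=1+\delta$ with $0<\delta\le1$, and $k\ge(C\delta^{-2}\log N)^{11}$.*

*Then there is a $\Lambda L$-Lipschitz map $g:\mathbb R^k\to\mathbb R^p$ with*
$$W_2(g_\#\gamma_k,\nu)\le6\,W_2(f_\#\gamma_d,\nu)+L/N.$$

Neither $d$ nor $p$ enters the bound on $k$. The proof feeds $f$ with a Gaussian random field indexed by $\mathbb R^k$. One realization of the field gives every atom nearly its correct mass. We then remove the rare regions where the composite map is steep, and correct the masses by a Lipschitz change of latent variables.

Applied to a fine discretization of $f_\#\gamma_d$, Theorem 1 uses a number of latent variables that grows with the accuracy. This growth is unavoidable.

**Theorem 2 (Lower bound).** *For every $p\ge2$ and $0<\epsilon\le c$, there is a 1-Lipschitz generator with finite latent dimension, whose law $\mu$ is supported in $[0,1]^p$, with the following property. If $\Lambda\ge1$ and $g:\mathbb R^k\to\mathbb R^p$ is $\Lambda$-Lipschitz with $W_2(g_\#\gamma_k,\mu)\le\epsilon\sqrt p$, then*
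$$k\log(2\Lambda)\ge c\,p\log(1/\epsilon).$$

The target is a product of planar distributions, each shaped like a comb with many teeth. A sample reveals which teeth were chosen, and a slowly varying function of few latent variables cannot convey that much information. Since the statement tolerates Wasserstein error, it persists after adding a little Gaussian noise to make the density smooth and positive.

**Theorem 3 (Sharp latent dimension).** *For all $p\ge2$, $0<\epsilon\le c$ and $\Lambda\ge\Lambda_0$,*
$$c\Big\{1+\frac{p\log(1/\epsilon)}{\log\Lambda}\Big\}\le k^*(p,\epsilon,\Lambda)\le C\Big\{1+\frac{p\log(1/\epsilon)}{\log\Lambda}\Big\}.$$
*Moreover, $k^*(p,\epsilon,1+\delta)\le\{C\delta^{-2}p\log(1/\epsilon)\}^{11}$ for $0<\delta\le1$, and $k^*(p,\epsilon,1)\le\{C\epsilon^{-2}p\log(1/\epsilon)\}^{11}$.*

The resource that matters is thus the product $k\log\Lambda$. With $k=p$, as in a normalizing flow, the worst-case Lipschitz constant is at least a power of $1/\epsilon$. With $k$ of order $p\log(1/\epsilon)$, it is bounded. When no error is allowed, no increase in the Lipschitz constant makes up for a missing latent variable.

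**Theorem 4 (Strict hierarchy).** *For every $d\in\{2,3,\dots\}\cup\{\infty\}$, some 1-Lipschitz generator into $\mathbb R^2$ with latent dimension $d$ has a law that is not $g_\#\gamma_k$ for any $k<d$ and any Lipschitz $g$.*

### 3.1 Manifold Setting

Data are often assumed to lie on a set of low intrinsic dimension. Since Theorem 1 is free of $p$, it adapts to such structure without any smoothness assumption.

**Corollary 1 (Low intrinsic dimension).** *Let $\mu$ be the law of an $L$-Lipschitz generator. Suppose its support can be covered by $(R/\epsilon)^s$ balls of radius $\epsilon$, where $s\ge1$ and $R\ge\max(L,2\epsilon)$. For $\Lambda\ge\Lambda_0$, some $\Lambda L$-Lipschitz generator with latent dimension at most $C\{1+s\log(R/\epsilon)/\log\Lambda\}$ has law within $8\epsilon$ of $\mu$ in $W_2$.*

The logarithmic dependence on $\epsilon$ is needed even for flat data. To see this, place the target of Theorem 2 in a coordinate subspace of a larger ambient space.

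## 4. Diffusion Models

Consider samplers that draw $X_T\sim\gamma_p$ and iterate
$$X_{\tau-1}=\Psi_\tau(X_\tau)+\sigma_\tau\xi_\tau\qquad(\tau=T,\dots,1).\tag{1}$$
Here the maps $\Psi_\tau$ are Lipschitz, the $\xi_\tau\sim\gamma_p$ are independent, and $\sigma_1=0$. The sampler of Ho et al. (2020) has this form, with $\Psi_\tau$ determined by the noise prediction network. Tam & Dunson (2025) show that $X_0$ is a single Lipschitz function of the concatenated Gaussian inputs. We call its Lipschitz constant the *sensitivity* of the sampler.

**Theorem 5 (Noise needed for distillation).** *Let $p\ge4$ and $0<\epsilon\le c$.*

*(a) Let $\Lambda\ge\Lambda_0$. For any sampler (1) with sensitivity $L$, there is a $\Lambda L$-Lipschitz function of at most $C\{1+\log(1/\epsilon)/\log\Lambda\}$ independent $\gamma_p$ vectors whose law is within $\epsilon L\sqrt p$ of the law of $X_0$ in $W_2$.*

*(b) There is a sampler (1) with piecewise linear updates and sensitivity at most $2$ for which the following holds. If $\Lambda\ge1$ and a $\Lambda$-Lipschitz function of $S$ independent $\gamma_p$ vectors has law within $\epsilon\sqrt p$ of the law of $X_0$, then $S\ge c\log(1/\epsilon)/\log(2\Lambda)$.*

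Neither bound depends on $p$, and the first does not depend on $T$. Taking $S=1$ in the second separates stochastic from deterministic samplers. Any deterministic sampler started from one Gaussian vector needs Lipschitz constant at least $\epsilon^{-c}/2$ to imitate this stochastic one.

## 5. Discussion

We have found the order of $k^*$ whenever the Lipschitz constant may grow by at least the factor $\Lambda_0$. For $1\le\Lambda<\Lambda_0$ our bounds do not match. In particular, we do not know whether $O(\log N)$ latent variables suffice in Theorem 1(b) for each fixed $\delta$. We have not optimized $\Lambda_0$ or the exponent 11.

Our results concern expressive power. They do not bound the size of the reduced network or the cost of training it. The reduced generator in Theorem 5(a) need not have the iterative form (1), and the updates in Theorem 5(b) are not claimed to arise from the exact score of a target. Reducing the latent dimension while controlling network size is a natural next problem.

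# Supplementary Material

## A. Preliminaries on Gaussian Analysis

We use the following standard results.

**Concentration** (Boucheron et al., 2013; Davidson & Szarek, 2001). A real 1-Lipschitz function $u$ of a standard Gaussian vector has variance at most one, and $\Pr(u-Eu\ge t)\le e^{-t^2/2}$. An $n\times k$ standard Gaussian matrix has operator norm above $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$. For $z\sim\gamma_k$ and $0<\zeta<1$,
$$\Pr(|z|\le\zeta\sqrt k)\le(\zeta^2e^{1-\zeta^2})^{k/2}.\tag{2}$$

**Hypercontractivity** (Janson, 1997, Chapters 4 and 5). Let $\phi=\sum_j\phi_j$ be the Hermite expansion of $\phi\in L^2(\gamma_d)$ by degree. If $X,X'\sim\gamma_d$ are jointly Gaussian with cross-covariance $rI$, then $E\{\phi_j(X)\phi_l(X')\}=r^j\|\phi_j\|_2^2\,1_{j=l}$. For $0\le r\le1$, $\sum_jr^j\|\phi_j\|_2^2\le\|\phi\|_{1+r}^2$. A Gaussian polynomial $P$ of degree at most $j$ satisfies $\|P\|_q\le q^{j/2}\|P\|_2$ for $q\ge2$.

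**Extension and embedding.** A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant (Kirszbraun, 1934). If $0<\delta\le1$ and $n\ge C\delta^{-2}\log N$, any $N$ Euclidean points embed in $\mathbb R^n$ with all distances multiplied by factors in $[(1+\delta)^{-1},1]$ (Johnson & Lindenstrauss, 1984).

**Stam's inequality** (Stam, 1959; Carlen, 1991). A density $q$ on $\mathbb R^k$ with finite second moment and Fisher information $\mathcal I(q)=4\int|\nabla\sqrt q|^2<\infty$ has differential entropy at least $(k/2)\log\{2\pi ek/\mathcal I(q)\}$.

**Spherical moments.** Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^k$. Then $\rho^2\sim\mathrm{Beta}\{1/2,(k-1)/2\}$, and
$$E\rho^{2l}\le(2l/k)^l\quad(l=1,2,\dots),\qquad E|\rho|^s\le(k/s)^{k/4}\quad(s\ge k\ge4).\tag{3}$$
The first bound follows from $E\rho^{2l}=\prod_{i=0}^{l-1}(2i+1)/(k+2i)$. For odd $k$, the second follows from $E|\rho|^s=\prod_{i=0}^{(k-3)/2}(2i+1)/(s+2i+1)$. For even $k$, use this formula at $k-1$, since the moments decrease in $k$.

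## B. Proofs

### B.1 Proof of Theorem 1

The main step is the following proposition, proved in §B.2.

**Proposition 1.** *There is an absolute constant $C_1$ such that the following holds for every even $n$ above an absolute constant. Let $d<\infty$, and let $f:\mathbb R^d\to\mathbb R^n$ be 1-Lipschitz with $|f|\le n$. Let $Q:\mathbb R^d\to\mathbb R^n$ be measurable and take each of its values with $\gamma_d$-probability at least $e^{-n}$. Suppose (a) $5\le k\le n$, or (b) $k=n^{11}$. Then some $g:\mathbb R^k\to\mathbb R^n$ satisfies*
$$W_2(g_\#\gamma_k,Q_\#\gamma_d)\le2\|f-Q\|_2+20e^{-n},$$
*and has Lipschitz constant at most $e^{C_1n/k}$ in case (a), or $1+C_1/n$ in case (b).*

*Proof of Theorem 1.* Rescale so that $L=1$. It suffices to treat finite $d$ with additive error $1/(2N)$. Indeed, when $d=\infty$, the conditional expectations of $f$ given finitely many coordinates are 1-Lipschitz and converge to $f$ in $L^2$.

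Put $W=W_2(f_\#\gamma_d,\nu)$. After adding one latent coordinate that $f$ ignores, we can realize an optimal coupling by a measurable map $Q$ with law $\nu$ and $\|f-Q\|_2=W$.

Set $\delta=1$ in case (a). Let $n$ be the least even integer above $C\delta^{-2}\log N$, with $C$ large. Embed the support of $\nu$ in $\mathbb R^n$, and extend both the embedding and its inverse. This gives a 1-Lipschitz $\alpha:\mathbb R^p\to\mathbb R^n$ and a $(1+\delta/3)$-Lipschitz $\beta:\mathbb R^n\to\mathbb R^p$ such that $\beta\circ\alpha$ is the identity on that support. Translate so that $E\alpha(f)=0$.

Let $\Pi$ be the projection onto the ball of radius $n$ about the origin, and put $f_1=\Pi\alpha(f)$. Since $E|\alpha(f)|\le\sqrt n$, concentration gives $\|f_1-\alpha(f)\|_2\le e^{-n}$. Form $Q_1$ from $\Pi\alpha(Q)$ by replacing every value of probability below $e^{-n}$ with a most likely value. With $e_0=2n(Ne^{-n})^{1/2}$, we have
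$$\|f_1-Q_1\|_2\le W+e_0,\qquad\|Q_1-\alpha(Q)\|_2\le e_0+W+e^{-n}.$$
Proposition 1, applied to $f_1$ and $Q_1$, gives $g_1$ with
$$W_2\{(g_1)_\#\gamma_k,\alpha_\#\nu\}\le3W+3e_0+21e^{-n}\le3W+1/(4N).$$
Thus $g=\beta\circ g_1$ has law within $6W+1/(2N)$ of $\nu$.

In case (a), let $\Lambda_0=e^{C_1+1}$ and use the latent dimension $k=\max\{5,\lceil(C_1+1)n/\log\Lambda\rceil\}\le n$. The Lipschitz constant of $g$ is at most $2e^{C_1n/k}\le\Lambda$. In case (b), use $k=n^{11}$. The constant is then at most $(1+\delta/3)(1+C_1/n)\le1+\delta$. Any further latent coordinates can be ignored. ∎

### B.2 Proof of Proposition 1

Let $A$ be a large absolute constant, to be fixed in Lemma 1. Choose parameters as follows, where $B=80\sqrt n/\eta$.

| Case | $m$ | $\omega$ | $\eta$ | $\zeta$ |
|---|---|---|---|---|
| (a) | $\lceil e^{An/k}\rceil$ | $1/k$ | $1$ | $\exp(-1/2-8B^2/k)$ |
| (b) | $1$ | $1/n^2$ | $1/n$ | $1-1/n$ |

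Put
$$\lambda=\frac{\sqrt m\,(\sqrt k+\sqrt n+4B)}{\zeta\sqrt k}.$$
Then $\lambda\le e^{Cn/k}$ in case (a) and $\lambda\le1+C/n$ in case (b). In both cases, (2) gives
$$\gamma_k(|z|<\zeta\sqrt k)\le e^{-8B^2}.\tag{4}$$

Let $\Gamma$ be a $d\times k^m$ standard Gaussian matrix. For nonzero $z\in\mathbb R^k$, define
$$\psi(z)=(z/|z|)^{\otimes m},\qquad X(z)=\Gamma\psi(z),\qquad F(z)=f\{X(z)\}.$$
Each $X(z)$ has law $\gamma_d$. The cross-covariance of $X(z)$ and $X(z')$ is $\rho^mI$, where $\rho$ is the cosine of the angle between $z$ and $z'$. For $m=1$, this is the substitution of Ghazi et al. (2018).

Let $A_i$ be the level sets of $Q$, of which there are at most $e^n$. Put $a_i=\gamma_d(A_i)$ and $b_i=\gamma_k\{z:X(z)\in A_i\}$. Consider three events concerning $\Gamma$.

1. For all $i$, $|b_i/a_i-1|\le\omega$. By Lemma 1 below, this fails with probability at most $(n+4)e^{-3n}$.
2. Some $(1+2\eta)\lambda$-Lipschitz $g_0$ has $\|F-g_0\|_{L^2(\gamma_k)}\le7e^{-n}$. By Lemma 2, this fails with probability at most $(4n+3)e^{-n}$.
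3. We have $\|F-Q(X)\|_{L^2(\gamma_k)}^2\le2\|f-Q\|_2^2$. By Markov's inequality, this fails with probability at most $1/2$.

Fix a $\Gamma$ for which all three hold. Define $h(z)=a_i/b_i$ when $X(z)\in A_i$. Then $h$ is a probability density relative to $\gamma_k$, with $|h-1|\le2\omega\le1/2$. Under $h\gamma_k$, the variable $Q\{X(z)\}$ has law exactly $Q_\#\gamma_d$. Hence
$$W_2\{(g_0)_\#(h\gamma_k),Q_\#\gamma_d\}\le\sqrt2\,\|g_0-Q(X)\|_{L^2(\gamma_k)}\le2\|f-Q\|_2+10e^{-n}.$$

Take the map $S$ from Lemma 3 with $w=2\omega$ and $\sigma=e^{-n}/(\lambda\sqrt k)$, and put $g=g_0\circ S$. This adds at most $3\lambda\cdot3\sigma\sqrt k=9e^{-n}$ to the error. The Lipschitz constant of $g$ is at most
$$(1+2\eta)\lambda\exp\big[10\omega\{n+\log(\lambda\sqrt k)\}\big].$$
This is at most $e^{C_1n/k}$ in case (a), and at most $1+C_1/n$ in case (b). ∎

We now prove the three lemmas. The first uses hypercontractivity to control a random restriction, in the spirit of Klartag & Regev (2011).

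**Lemma 1.** *Let $D\subset\mathbb R^d$ be measurable with $a=\gamma_d(D)\ge e^{-n}$, and let $Y=\gamma_k\{z:X(z)\in D\}/a$. Then $\Pr(|Y-1|>\omega)\le(n+4)e^{-4n}$.*

*Proof.* Expand $1_D=a+\sum_{j\ge1}\phi_j$ by Hermite degree. Then $Y-1=\sum_{j\ge1}Y_j$ in $L^2$, where
$$Y_j=a^{-1}\int\phi_j\{X(z)\}\,d\gamma_k(z).$$
Each $Y_j$ is a polynomial of degree at most $j$ in $\Gamma$. The $Y_j$ are orthogonal, and $EY_j^2=a^{-2}\|\phi_j\|_2^2\,E\rho^{mj}$.

Hypercontractivity gives $r^j\|\phi_j\|_2^2\le a^{2/(1+r)}\le a^2e^{2rn}$. Taking $r=j/(2n)$ yields
$$EY_j^2\le(2en/j)^jE\rho^{mj}\qquad(j\le n).\tag{5}$$

We claim that some integer $J\in[0,n]$ satisfies
$$E|\rho|^{m(J+1)}\le\omega^2e^{-5n},\qquad\Big(\frac{2J}{\omega}\Big)^2\Big(\frac{8e^3n^2}{j^2}\Big)^jE\rho^{mj}\le1\quad(1\le j\le J).\tag{6}$$

In case (a), take $J=\lfloor k/\sqrt m\rfloor$. Then $m(J+1)\ge k\sqrt m$, so (3) bounds the first expectation by $m^{-k/8}\le e^{-An/8}$. This suffices if $A\ge56$. For $1\le j\le J$, put $x=k/j$, so that $x\ge\sqrt m\ge\max(n/k,e^{A/2})$. We have
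$$(2J/\omega)^2\le4x^4j^4\le(20x^4)^j,\qquad n/j\le x^2,\qquad E\rho^{mj}\le E\rho^{18j}\le(18/x)^{9j}.$$
The second expression in (6) is therefore at most $(C/x)^j$, with $C$ independent of $A$. It is at most one for $A$ large.

In case (b), take $J=n$. By (3), $E|\rho|^{n+1}\le(n/k)^{n/2}=n^{-5n}$, which suffices for large $n$. The second expression vanishes for odd $j$. For even $j\ge2$ it is at most $4n^6(8e^3n^{-7/2})^j\le1$. This proves (6).

The sum $\sum_{j>J}Y_j$ has variance at most $a^{-1}E|\rho|^{m(J+1)}\le\omega^2e^{-4n}$. Its absolute value thus exceeds $\omega/2$ with probability at most $4e^{-4n}$. For $1\le j\le J$, apply hypercontractivity with $q=4n/j$. By (5) and (6),
$$\Pr\{|Y_j|>\omega/(2J)\}\le\{(2J/\omega)^2q^jEY_j^2\}^{q/2}\le(e^{-2j})^{2n/j}=e^{-4n}.$$
A union bound finishes the proof. ∎

The next proof combines the rotation argument of Maurey and Pisier (Pisier, 1986) with smoothing at many scales. Ambrosio et al. (2018) use a related semigroup argument to approximate Sobolev functions by Lipschitz ones.

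**Lemma 2.** *With probability at least $1-(4n+3)e^{-n}$, there is a $(1+2\eta)\lambda$-Lipschitz map $g_0$ with $\|F-g_0\|_{L^2(\gamma_k)}\le7e^{-n}$.*

*Proof.* Write $H_su(z)=\int u(z+s\xi)\,d\gamma_k(\xi)$ and $U=(\|\nabla F\|-\lambda)_+$. For fixed $\Gamma$, the map $F$ is bounded, homogeneous of degree zero and Lipschitz on the unit sphere. Its gradient is $O(1/|z|)$ and so is locally square integrable. In particular, $\nabla H_sF=H_s\nabla F$.

*Step 1: the gradient.* Fix $z\ne0$. The derivative $\nabla\psi(z)$ has norm $\sqrt m/|z|$, and its range is orthogonal to $\psi(z)$. Thus $\Gamma\nabla\psi(z)$ is independent of $X(z)$. Almost surely $f$ is differentiable at $X(z)$, and then
$$\nabla F(z)=\nabla f\{X(z)\}\,\Gamma\,\nabla\psi(z).$$
Condition on $X(z)$ and take singular value decompositions of the two outer factors. This shows that $\|\nabla F(z)\|$ is stochastically at most $\sqrt m\|\Gamma'\|/|z|$, where $\Gamma'$ is an $n\times k$ standard Gaussian matrix.

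Now let $z\sim\gamma_k$ be independent of $\Gamma$. By (4) and the matrix norm bound, $\Pr(\|\nabla F\|>\lambda)\le2e^{-8B^2}$. Also $E\|\nabla F\|^4\le C\lambda^4$, since $E|z|^{-4}=1/\{(k-2)(k-4)\}\le C/k^2$. Cauchy–Schwarz gives $EU^2\le C\lambda^2e^{-4B^2}$.

By homogeneity, $U(tz)\le U(z)$ for $t\ge1$. Since $z+s\xi$ has the law of $(1+s^2)^{1/2}z$, it follows that $E\{H_s(U^2)(z)\}\le EU^2$. Therefore, for each $s>0$,
$$\Pr\{H_s(U^2)(z)>\eta^2\lambda^2e^{-B^2}\}\le C\eta^{-2}e^{-3B^2}\le e^{-4n}.\tag{7}$$

*Step 2: the smoothing error.* Fix nonzero $z,z'$, and let $\theta$ be the angle between $\psi(z)$ and $\psi(z')$. Since $1-\rho^m\le m(1-\rho)$,
$$\theta\le(\pi/2)|\psi(z)-\psi(z')|\le\pi\sqrt m\,|z-z'|/|z|.$$
The pair $\{X(z),X(z')\}$ has the law of $(V_0,V_\theta)$, where $V_t=V\cos t+V'\sin t$ and $V,V'\sim\gamma_d$ are independent. The velocity $\dot V_t$ is standard Gaussian and independent of $V_t$. The length of a standard Gaussian vector in $\mathbb R^n$ has $L^{4n}$ norm at most $\sqrt{5n}$. Hence
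$$\|F(z)-F(z')\|_{4n}\le\int_0^\theta\|\nabla f(V_t)\dot V_t\|_{4n}\,dt\le\theta\sqrt{5n}.$$
If $|z|\ge\zeta\sqrt k$, Minkowski's inequality and $\lambda\ge\sqrt m/\zeta$ give $\|F(z)-H_sF(z)\|_{4n}\le\pi\sqrt{5n}\,\lambda s$. Since $e\pi\sqrt5<20$, for such $z$ we obtain
$$\Pr\{|F(z)-H_sF(z)|>20\sqrt n\,\lambda s\}\le e^{-4n}.\tag{8}$$

*Step 3: a good set.* For $i=0,\dots,2n$, put $\ell_i=2^{1-i}n/\lambda$ and $s_i=\ell_i/B$. Let $G$ be the set of $z$ with $|z|\ge\zeta\sqrt k$ at which the events in (7) and (8) fail for every $s_i$. Then $E\gamma_k(G^c)\le(4n+3)e^{-4n}$. With the probability stated in the lemma, $\gamma_k(G^c)\le e^{-3n}$. Fix such a $\Gamma$.

Let $z\in G$ and $|y-z|\le\ell_i$. A Gaussian change of measure and Cauchy–Schwarz give
$$H_{s_i}U(y)\le\{H_{s_i}(U^2)(z)\}^{1/2}\exp\{|y-z|^2/(2s_i^2)\}\le\eta\lambda.$$
Thus $\|\nabla H_{s_i}F\|\le(1+\eta)\lambda$ on the entire ball of radius $\ell_i$ about $z$. For $z,z'\in G$ with $|z-z'|\le\ell_i$, the two smoothing errors total at most $40\sqrt n\,\lambda s_i=\eta\lambda\ell_i/2$. Therefore
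$$|F(z)-F(z')|\le(1+\eta)\lambda|z-z'|+\eta\lambda\ell_i/2.\tag{9}$$

*Step 4: extension.* For $z,z'\in G$ with $\ell_{2n}\le|z-z'|\le\ell_0$, choose $i$ with $\ell_i/2\le|z-z'|\le\ell_i$. Then (9) gives $|F(z)-F(z')|\le(1+2\eta)\lambda|z-z'|$. The same holds for $|z-z'|>\ell_0$, because $|F|\le n$.

So $F$ is $(1+2\eta)\lambda$-Lipschitz on a maximal $\ell_{2n}$-separated subset of $G$. Extend it from that subset by Kirszbraun's theorem, and project onto the ball of radius $n$ to obtain $g_0$. Maximality and (9) give $|F-g_0|\le6\lambda\ell_{2n}\le6e^{-n}$ on $G$. Elsewhere $|F-g_0|\le2n$. Hence $\|F-g_0\|_2\le6e^{-n}+2ne^{-3n/2}\le7e^{-n}$. ∎

The last lemma uses the heat flow transport of Kim & Milman (2012), estimated by the method of Mikulincer & Shenfeld (2023).

**Lemma 3.** *Let $h$ be a probability density relative to $\gamma_k$ with $|h-1|\le w\le1/2$, and let $0<\sigma<1$. There is a $\sigma^{-5w}$-Lipschitz map $S:\mathbb R^k\to\mathbb R^k$ with $W_2(S_\#\gamma_k,h\gamma_k)\le3\sigma\sqrt k$.*

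*Proof.* Let $h_s(z)=\int h\{e^{-s}z+(1-e^{-2s})^{1/2}\xi\}\,d\gamma_k(\xi)$, and define $t$ by $1-e^{-2t}=\sigma^2$. If $Z\sim h\gamma_k$ and $\xi\sim\gamma_k$ are independent, then $e^{-t}Z+\sigma\xi\sim h_t\gamma_k$. Since $1-e^{-t}\le\sigma$ and $E|Z|^2\le2k$, we have $W_2(h_t\gamma_k,h\gamma_k)\le3\sigma\sqrt k$.

Put $\kappa_s=(e^{2s}-1)^{-1/2}$. Differentiating the Gaussian kernel gives $|\nabla h_s|\le w\kappa_s$ and $\|\nabla^2h_s\|\le\sqrt2\,w\kappa_s^2$. As $h_s\ge1/2$, the field $v_s=-\nabla\log h_s$ satisfies $|v_s|\le\kappa_s$ and $\|\nabla v_s\|\le5w\kappa_s^2$.

The measures $h_s\gamma_k$ solve the continuity equation with velocity $v_s$. The backward flow from time $s$ to time $t$ therefore carries $h_s\gamma_k$ to $h_t\gamma_k$. By Grönwall's inequality, its Lipschitz constant is at most
$$\exp\Big(5w\int_t^\infty\kappa_u^2\,du\Big)=\sigma^{-5w}.$$
It moves points by at most $\int_t^\infty\kappa_u\,du<\infty$. As $s\to\infty$, a subsequence of these maps converges locally uniformly, while $h_s\gamma_k\to\gamma_k$ in total variation. The limit $S$ carries $\gamma_k$ to $h_t\gamma_k$. ∎

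### B.3 Proof of Theorem 2

*The target.* Let
$$M=\lfloor\epsilon^{-1/4}\rfloor,\qquad r=(128\log M)^{-1/2},\qquad b=r/(2M).$$
For small $\epsilon$ we have $M\ge2^{10}$, $b^2\le1/20$ and $\epsilon\le b^2/10$. For $u\in\mathbb R^M$, let $u_{(1)}\ge u_{(2)}$ be the two largest coordinates, and let $i(u)$ be the index of the largest. Define
$$f_0(u)=\Big(\min\Big\{1,\frac{u_{(1)}-u_{(2)}}2\Big\},\ \frac{\max_i(u_i+4bi)-u_{(1)}}2\Big)\in[0,1]^2.$$
This map is continuous and piecewise linear. Each row of its Jacobian has squared norm at most $1/2$, so it is 1-Lipschitz. If its first coordinate is at least $r$, its second coordinate equals $2b\,i(u)$.

Let $u\sim\gamma_M$. The region where coordinate $i$ leads by more than $t$ is the translate by $te_i$ of the region where it leads. Summing over $i$ and applying Jensen's inequality,
$$\Pr(u_{(1)}-u_{(2)}>t)=E\exp(-tu_{(1)}-t^2/2)\ge\exp\{-t(2\log M)^{1/2}-t^2/2\}.$$
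With $t=8r$, the first coordinate of $f_0(u)$ exceeds $4r$ with probability at least $1/4$.

Let $p'=\lfloor p/2\rfloor$. Let $\mu$ be the law of $p'$ independent copies $X_1,\dots,X_{p'}$ of $f_0(u)$, padded with a zero if $p$ is odd. It is the law of a 1-Lipschitz generator. The leading indices $i_1,\dots,i_{p'}$ are independent and uniform on $\{1,\dots,M\}$.

Suppose $g$ is as in the theorem, with planar blocks $g_l$. Couple $Z\sim\gamma_k$ to the latent variables of the target so that $\sum_lE|g_l(Z)-X_l|^2\le\epsilon^2p$. Put $\beta_l=\Pr\{|g_l(Z)-X_l|\ge b/2\}$. Then
$$\sum_l\beta_l\le4\epsilon^2p/b^2\le b^2p'.\tag{10}$$

*A randomized decoder.* Let $\chi_1(t)$ be zero for $t\le2r$, one for $t\ge3r$, and linear in between. Let $\chi_2(t)$ be one when the distance from $t$ to $\{2b,4b,\dots,2bM\}$ is at most $b/2$, zero when it is at least $b$, and linear in that distance in between. Put $a(x)=\chi_1(x_1)\chi_2(x_2)$, which is $(3/b)$-Lipschitz, and
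$$w_0(x)=\cos\{\pi a(x)/2\},\qquad w_i(x)=\sin\{\pi a(x)/2\}\,1_{|x_2-2bi|<b}\quad(1\le i\le M).$$
These functions are nonnegative and Lipschitz, and their squares sum to one. Given all the preceding variables, draw labels $J_1,\dots,J_{p'}$ independently, with $J_l=j$ having probability $w_j\{g_l(Z)\}^2$.

If $|g_l(Z)-X_l|<b/2$ and the first coordinate of $X_l$ exceeds $4r$, then $J_l=i_l$. Hence $\Pr(J_l=i_l)\ge1/4-\beta_l$. Write $I$ for mutual information and $J=(J_1,\dots,J_{p'})$. Data processing, independence of the $i_l$, Fano's inequality and (10) give
$$I(Z;J)\ge\sum_lI(i_l;J_l)\ge\sum_l\{(1/4-\beta_l)\log M-\log2\}\ge p'(\log M)/10.\tag{11}$$

*The decoder varies slowly.* For a label vector $\mathbf j$, put $V_{\mathbf j}(z)=\prod_lw_{j_l}\{g_l(z)\}$. Cross terms vanish because $\sum_jw_j^2=1$, so almost everywhere
$$\sum_{\mathbf j}|\nabla V_{\mathbf j}|^2=\sum_l\sum_j|\nabla(w_j\circ g_l)|^2=\frac{\pi^2}4\sum_l|\nabla(a\circ g_l)|^2.$$
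If $|g_l(Z)-X_l|<b/2$, then $a(x)=\chi_1(x_1)$ in a neighbourhood of $g_l(Z)$. Indeed, $\chi_1=0$ there when the first coordinate of $X_l$ is below $r$, and $\chi_2=1$ there otherwise. On this event $|\nabla(a\circ g_l)|\le\Lambda/r$. By (10),
$$E\sum_{\mathbf j}|\nabla V_{\mathbf j}(Z)|^2\le\frac{\pi^2\Lambda^2}4\sum_l(r^{-2}+9\beta_lb^{-2})\le C\Lambda^2p'\log M.$$

Put $y=p'(\log M)/k$. Lemma 4 below and (11) give
$$y/5\le\log(1+C\Lambda^2y)\le\log(10C\Lambda^2)+y/10.$$
Thus $y\le C\log(2\Lambda)$, which proves the theorem. ∎

The following is a form of the inequality of Efroimovich (1979).

**Lemma 4.** *Let $V_j\ge0$ be finitely many Lipschitz functions on $\mathbb R^k$ with $\sum_jV_j^2=1$. Let $Z\sim\gamma_k$ and $\Pr(J=j\mid Z)=V_j(Z)^2$. With $\mathcal E=E\sum_j|\nabla V_j(Z)|^2$, we have $I(Z;J)\le(k/2)\log(1+4\mathcal E/k)$.*

*Proof.* Let $\varphi$ be the density of $\gamma_k$ and $\pi_j=\Pr(J=j)$. For $\pi_j>0$, the conditional density of $Z$ is $q_j=V_j^2\varphi/\pi_j$. Since $\sum_jV_j\nabla V_j=0$,
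$$\sum_j\pi_j\mathcal I(q_j)=4\sum_j\int|\nabla V_j-zV_j/2|^2\varphi=4\mathcal E+k.$$
By Stam's and Jensen's inequalities, the conditional entropy of $Z$ given $J$ is at least $(k/2)\log\{2\pi ek/(k+4\mathcal E)\}$. Subtract this from the entropy $(k/2)\log(2\pi e)$ of $Z$. ∎

### B.4 Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* The lower bound follows from Theorem 2, since $k^*\ge1$ and $\Lambda\ge2$.

For the upper bounds, let $f$ be a centred 1-Lipschitz generator, and put $t=\epsilon/15$. Concentration in each coordinate gives $E|f|^4\le16p^2$. With $R=\sqrt p/t$, the inequality $(x-R)_+\le x^2/(4R)$ gives $\|(|f|-R)_+\|_2\le t\sqrt p$. The ball of radius $R$ has a $t\sqrt p$-net of at most $N=\lceil(3/t^2)^p\rceil$ points. Rounding $f$ to this net gives a law $\nu$ with $W_2(f_\#\gamma_d,\nu)\le2t\sqrt p$. Theorem 1 then yields
$$W_2(g_\#\gamma_k,f_\#\gamma_d)\le14t\sqrt p+1/N\le\epsilon\sqrt p.$$
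Since $\log N\le Cp\log(1/\epsilon)$, this proves the bounds for $\Lambda\ge\Lambda_0$ and for $\Lambda=1+\delta$.

For $\Lambda=1$, use accuracy $\epsilon/2$ and $\delta=\epsilon/2$, and shrink $g$ about its mean by the factor $1+\delta$. The result is 1-Lipschitz, so its coordinates have variance at most one. It therefore differs from $g$ by at most $\delta\sqrt p$ in $L^2$. ∎

*Proof of Corollary 1.* Round $\mu$ to the centres of the balls, and apply Theorem 1 with $N=\lceil(R/\epsilon)^s\rceil$. The total error is at most $7\epsilon+L/N\le8\epsilon$. ∎

### B.5 Proof of Theorem 4

In this proof, constants may depend on $d$ and $k$. For each $j\ge1$ we define $n_j$ disjoint open cells in the slab $2^{-j}<z_1<2^{1-j}$.

- If $d<\infty$, divide the part of the slab inside $(0,1)^d$ into $n_j=4^{j(d-1/2)}$ cubes of side $4^{-j}$. Put $r_j=4^{-j-1}$.
- If $d=\infty$, divide the slab into $n_j=2^{2^j}$ cells according to the signs of $z_2,\dots,z_{2^j+1}$. Put $r_j=2^{-j-2}$.

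Assign distinct unit vectors $v_D\in\mathbb R^2$ to all the cells $D$. Set $f(z)=\operatorname{dist}(z,D^c)\,v_D$ on $D$, measuring distance in the finitely many coordinates that define $D$. Set $f=0$ outside the cells. If $z,z'$ lie in different cells, their distances to the respective complements sum to at most $|z-z'|$. It follows that $f$ is 1-Lipschitz.

The law of $f$ is supported on a countable union $K$ of segments from the origin. This set is closed, since the lengths tend to zero. For a cell $D$ in slab $j$, the event $\operatorname{dist}(z,D^c)\ge r_j$ has probability at least $c4^{-jd}$ in the first case and $c2^{-j}(1/2-r_j)^{2^j}$ in the second. Both are at least $cn_j^{-2}$.

Suppose a $\Lambda$-Lipschitz $g:\mathbb R^k\to\mathbb R^2$ has the same law. By continuity, $g(\mathbb R^k)\subset K$. By Gaussian concentration, each cell $D$ in slab $j$ has a point $z_D\in\mathbb R^k$ with $|z_D|\le C(\log n_j)^{1/2}$ and $g(z_D)=sv_D$ for some $s\ge r_j$.

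On the open ball of radius $r_j/\Lambda$ about $z_D$, the map $g/|g|$ is continuous and has countable range. It is therefore constantly $v_D$. These $n_j$ balls are thus disjoint, and comparing volumes gives
$$n_j\le\{1+C\Lambda(\log n_j)^{1/2}/r_j\}^k.$$
When $k<d$, this fails for large $j$ in both cases. ∎

## C. Construction for Diffusion Models and Proof

The generator $f_0$ of §B.3 depends on its input only through three running statistics. A sampler of the form (1) can track them while reading one new Gaussian variable at each step. It stores them at a large scale, so that the injected noise barely disturbs them.

### C.1 Proof of Theorem 5

For part (a), apply Theorem 3 to $X_0/L$, viewed as a function of all the Gaussian inputs, and round the latent dimension up to a multiple of $p$.

For part (b), put $p_0=2\lfloor p/4\rfloor\ge p/4$. Take $M$, $b$, $f_0$ and $\mu$ from §B.3, for dimension $p_0$ and accuracy $3\epsilon$. Let $y^{(j)}\in\mathbb R^3$ list the largest of $u_1,\dots,u_j$, the second largest, and $\max_{i\le j}(u_i+4bi)$. Then $y^{(j)}=R_j(u_j,y^{(j-1)})$, where
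$$R_j(u,y)=\big(\max(y_1,u),\ \max\{y_2,\min(y_1,u)\},\ \max(y_3,u+4bj)\big).$$
Also $f_0(u)=O(y^{(M)})$, where $O(y)=(\min\{1,(y_1-y_2)/2\},(y_3-y_1)/2)$.

Take $T=M-1$ and $\sigma_\tau=1$ for $\tau>1$. Divide the state into $\lfloor p/4\rfloor$ blocks $(s,y)\in\mathbb R\times\mathbb R^3$, and let every update send the leftover coordinates to zero. For a large $K$, the updates act on each block as follows.

1. The first reads two coordinates of the block as $u_1,u_2$ and returns $(0,Ky^{(2)})$.
2. For $j=3,\dots,M-1$, the next maps $(s,y)$ to $(0,KR_j(s,y/K))$.
3. The last maps $(s,y)$ to $(0,0,O\{R_M(s,y/K)\})$.

These maps are Lipschitz and piecewise linear. Each noise injection places a fresh standard Gaussian variable in $s$, and perturbs $y/K$ by $1/K$ times a standard Gaussian vector.

Each $R_j$ is 1-Lipschitz in the maximum norm, and $O$ is $\sqrt2$-Lipschitz from the maximum norm to the Euclidean norm. The blocks use disjoint noise coordinates. The sensitivity is therefore at most $\sqrt2(1+T/K)$. As $K\to\infty$, the output of each block converges in $L^2$ to $(0,0,f_0(u))$.

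Choose $K$ so that the sensitivity is at most $2$ and the $p_0$ informative coordinates of $X_0$ have law within $\epsilon\sqrt{p_0}$ of $\mu$. Suppose a $\Lambda$-Lipschitz function of $S$ Gaussian vectors has law within $\epsilon\sqrt p\le2\epsilon\sqrt{p_0}$ of the law of $X_0$. Its projection onto those coordinates is then within $3\epsilon\sqrt{p_0}$ of $\mu$. Theorem 2 gives $Sp\log(2\Lambda)\ge cp_0\log\{1/(3\epsilon)\}$, as required. ∎

## References

Ambrosio, L., Bruè, E. & Trevisan, D. (2018). Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Adv. Math.*

Bailey, B. & Telgarsky, M. (2018). Size-noise tradeoffs in generative networks. *NeurIPS*.

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Carlen, E. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.*

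Davidson, K. & Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1.

Efroimovich, S. (1979). Information contained in a sequence of observations. *Probl. Inf. Transm.*

Ghazi, B., Kamath, P. & Raghavendra, P. (2018). Dimension reduction for polynomials over Gaussian space and applications. *CCC*.

Goujon, A. (2026). Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762.

Ho, J., Jain, A. & Abbeel, P. (2020). Denoising diffusion probabilistic models. *NeurIPS*.

Issenhuth, T., Tanielian, U., Mary, J. & Picard, D. (2023). Unveiling the latent space geometry of push-forward generative models. *ICML*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Johnson, W. & Lindenstrauss, J. (1984). Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*

Kim, Y.-H. & Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*

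Kirszbraun, M. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*

Klartag, B. & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*.

Mikulincer, D. & Shenfeld, Y. (2023). On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*.

Mikulincer, D. & Shenfeld, Y. (2024). The Brownian transport map. *Probab. Theory Relat. Fields*.

Milman, E. (2018). Spectral estimates, contractions and hypercontractivity. *J. Spectr. Theory*.

Murari, D., Furuya, T. & Schönlieb, C.-B. (2026). Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*. Springer.

Salmona, A., de Bortoli, V., Delon, J. & Desolneux, A. (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS*.

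Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control*.

Sudakov, V. & Tsirelson, B. (1978). Extremal properties of half-spaces for spherically invariant measures. *J. Soviet Math.*

Tam, E. & Dunson, D. B. (2025). On the statistical capacity of deep generative models. arXiv:2501.07763.

Yang, Y., Li, Z. & Wang, Y. (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks*.
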